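# Facet-defining Benders' optimality cuts at infeasible master points

Claude

*Autonomous unpublished manuscript*

**Abstract** When a master solution makes the Benders slave infeasible, finding a violated optimality cut is known to be NP-hard. The cuts responsible for this may, however, be redundant. We ask instead for a violated optimality cut that defines a facet of the epigraph of the slave value function, whose domain is assumed to be full-dimensional. With $n=1$ master variable this problem is polynomial. With $n=2$ it is NP-complete, even for a min-cost flow slave with a single feasibility cut.

We also consider slaves whose dual is the path polyhedron of a digraph with $m$ arcs, as in the known hardness proof. Here the problem takes time $m^{O(n\log m)}$, up to a polynomial factor. Under the Exponential Time Hypothesis this exponent is optimal, up to an absolute constant, for every fixed $n\ge 2$.

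**Keywords** Benders' Decomposition, Facets, Parametric Shortest Paths, Computational Complexity

## 1 Introduction

Benders' method [3] describes the value function of a slave LP by inequalities of two kinds. Feasibility cuts describe its domain, and optimality cuts describe its values. If the master solution $(x^*,\eta^*)$ makes the slave infeasible, a violated feasibility cut is easy to find. One would like a violated optimality cut as well, because these are the cuts that bound $\eta$.

Fischetti, Salvagnin and Zanette [8, Theorem 1] proved that finding such a cut is strongly NP-hard. Their theorem counts every vertex of the dual slave as a cut, whether or not the value function needs it. A violated *facet* of the epigraph, on the other hand, can be found by linear programming [4,6], but it may be a feasibility cut. We study the problem that combines the two requirements:

*Is there a facet-defining optimality cut violated by $(x^*,\eta^*)$?*

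We call this problem FOC. Its answer depends only on the value function, so one may hope that it is easy when there are few master variables or few feasibility cuts. Table 1 shows how far this hope is justified. Here $n$ is the number of master variables, $m$ the number of slave rows, and $L$ the input length.

| Slave | $n=1$ | fixed $n\ge2$ |
|---|---|---|
| general | polynomial | strongly NP-complete |
| min-cost flow | polynomial | NP-complete |
| dual is a path polyhedron | polynomial | $m^{\Theta(n\log m)}L^{O(1)}$ |
| totally unimodular, unary data | polynomial | $L^{\Theta(n)}$ |

**Table 1** Complexity of FOC for a full-dimensional domain. The last two lower bounds assume the Exponential Time Hypothesis (ETH). All lower bounds hold when the domain is a half-space.

The third row is our main result. Under ETH, it shows that for the slaves used in [8] and fixed $n\ge2$, FOC is neither polynomial nor NP-hard.

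Three lines of earlier work are close to ours.

i) *Forbidden vertices.* Angulo, Ahmed, Dey and Kaibel [1] showed that deleting one point from a set with a compact extended formulation can make linear optimization NP-hard. The dimension of their sets grows. We obtain the same conclusion for polytopes of dimension three.

ii) *One-parameter problems.* A single parameter can run through exponentially many solutions of a network problem [5]. This effect underlies the hardness results of Disser and Skutella [7], and that of Sugishita and Carvalho [15] for bilevel LPs with one leader variable. Our Theorem 2 uses the same principle.

iii) *Parametric shortest paths.* The worst-case number of breakpoints is $m^{\Theta(\log m)}$, by Gusfield [10] and Carstensen [5]; see also [13], and [2,9] for several parameters. A large number of cuts does not by itself make separation hard, as the case $n=1$ shows. We prove that, from $n=2$ on and under ETH, it is matched by a lower bound on the running time of every algorithm.

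Section 2 states the problem and Section 3 treats the tractable cases. Section 4 proves NP-completeness for two master variables, Section 5 deals with path polyhedra, and Section 6 concludes.

## 2 Optimality cuts and facets

We use the notation of [8], with rational data. For $x\in\mathbb R^n$ the slave has value

$$\varphi(x)=\min\{d^Ty: Qy\ge r-Tx,\ y\ge0\}=\sup\{\pi^T(r-Tx):\pi\in D\},$$

where $D=\{\pi\in\mathbb R^m_+:\pi^TQ\le d^T\}$. We assume throughout that $D\neq\emptyset$ and that $X=\{x:\varphi(x)<\infty\}$ is full-dimensional.

Let $U$ be the vertex set of $D$. Each $u\in U$ gives the optimality cut

$$\eta\ge \ell_u(x):=u^T(r-Tx),$$

and $\varphi=\max_{u\in U}\ell_u$ on $X$. We call it a *facet cut* if $\ell_u=\varphi$ on a nonempty open set, i.e., if it defines a facet of the epigraph of $\varphi$. Up to duplicates, these are the optimality cuts that cannot be omitted from the description of $\varphi$. FOC asks whether some facet cut has $\ell_u(x^*)>\eta^*$.

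FOC belongs to NP. Given $u$, the set where $\ell_u=\varphi$ is the projection of

$$\{(x,y): Tx+Qy\ge r,\ y\ge0,\ d^Ty\le \ell_u(x)\},$$

and its dimension can be computed by linear programming.

The problem can also be read in terms of the core points of Magnanti and Wong [12]. A cut that is tight at an interior point of $X$ is a convex combination of the facet cuts tight there. So FOC asks whether solving the dual slave at *some* interior point can return a cut violated by $(x^*,\eta^*)$.

We speak of a *path slave* if $D$ is the set of nonnegative flows of value one from a source $s$ to a sink $s'$ in a digraph with $m$ arcs. Loops and parallel arcs are allowed, and arc $a$ has weight $(r-Tx)_a$. Optimality cuts then correspond to simple $s$–$s'$ paths, and $X$ consists of the points at which no directed cycle has positive weight. Polyhedron (7) of [8] is of this type, once its slack variables are viewed as zero-weight arcs into the source.

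### Example

Take a path slave on a digraph with $N$ nodes and at least one cycle. Let $n=1$, and give every arc weight $x$. Then $X=(-\infty,0]$, and a path with $k$ arcs gives the cut $\eta\ge kx$. The point $(x^*,\eta^*)=(1,N-2)$ violates an optimality cut exactly when a Hamiltonian $s$–$s'$ path exists. Hence the reduction of [8] needs only one master variable. Yet the only facet cut comes from a path with the fewest arcs, so FOC is trivial here.

If instead each arc has its own free master variable, every simple path gives a facet cut. The proof in [8] therefore settles FOC when $n$ and the number of feasibility cuts are both unrestricted. □

## 3 Tractable cases

**Theorem 1** *A facet cut maximizing $\ell_u(x^*)$ can be found*

*(a) in polynomial time, if $x^*\in X$;*

*(b) in polynomial time, if $n=1$;*

*(c) in time $L^{O(n)}$, if $Q$ is totally unimodular and $d$, $T$ are integer and encoded in unary.*

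*Proof* (a) By linear programming, extend $q^0=x^*$ to affinely independent points $q^0,\dots,q^n$ of $X$. Maximize the functions $\pi^T(r-Tq^i)$, $i=0,\dots,n$, lexicographically over $D$. Each is bounded above, because $q^i\in X$. Let $u$ be a vertex of the last optimal face.

Since $U$ is finite, $u$ is optimal at every convex combination $\sum_i\mu_iq^i$ whose ratios $\mu_{i+1}/\mu_i$ are positive and small enough. These points form an open set. So $u$ gives a facet cut, and $\ell_u(x^*)=\varphi(x^*)$ is as large as possible.

(b) Suppose $x^*\notin X$, and let $\bar x$ be the endpoint of the interval $X$ nearest to $x^*$. By (a) we can find a facet cut $\ell$ tight at $\bar x$. For any facet cut $\ell'$, the affine function $\ell'-\ell$ is nonnegative at some interior point of $X$ and nonpositive at $\bar x$. It is therefore nonpositive at $x^*$.

(c) Every $u\in U$ is integer, with entries at most $\|d\|_1$. The gradient $-T^Tu$ of a cut thus belongs to a known set of $L^{O(n)}$ integer vectors. For each such vector $g$, minimize $\varphi(x)-g^Tx$ by linear programming. A facet cut with gradient $g$ exists exactly when the minimizers form a full-dimensional set, and it is obtained by solving the dual slave at an interior point of that set. This lists all facet cuts. □

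## 4 Two master variables and one feasibility cut

All our lower bounds use the same construction. The first $n-1$ master variables select a vertex of a polytope, and the last one tests its score.

Let $P\subseteq\mathbb R^{m-1}_+$ be a polytope with 0/1 vertices, given by inequalities. Let $\omega(\lambda)\in\mathbb R^{m-1}$ depend affinely on $\lambda\in\mathbb R^{n-1}$. Let $\sigma$ be an integer vector and $\kappa\ge1$ an integer. We call $\sigma^Tu$ the *score* of a vertex $u$. We call $\lambda$ *good* if every vertex maximizing $\omega(\lambda)^T\pi$ over $P$ has score at least $\kappa$. A small change of $\lambda$ creates no new maximizing vertex, so the good values form an open set.

Write $x=(\lambda,x_n)$ and $z=2x_n-1$, and fix an even integer $M>2\|\omega(\mathbf 1)\|_1$. Consider the dual slave

$$\max\ \{(\omega(\lambda)+Mz\,\sigma)^T\pi+z\,\pi_m:\ \pi\in P,\ \pi_m\ge0\}\tag{1}$$

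and the point

$$x^*=\mathbf 1,\qquad \eta^*=M(\kappa-\tfrac12).\tag{2}$$

The polyhedron $D=P\times\mathbb R_+$ has exactly one extreme ray, whose feasibility cut is $x_n\le\frac12$.

**Lemma 1** *Point (2) violates a facet cut of (1) if and only if a good $\lambda$ exists.*

*Proof* We have $\ell_u(x^*)=\omega(\mathbf 1)^Tu+M\sigma^Tu$. By the choice of $M$, the cut of $u$ is violated exactly when $u$ has score at least $\kappa$.

Let $\lambda$ be good. At points of $X$ near $(\lambda,\frac12)$, only vertices maximizing $\omega(\lambda)^T\pi$ can be optimal. One of them is optimal on a nonempty open set, and it gives a violated facet cut.

Conversely, let $u$ give a violated facet cut. Then $u$ is optimal at some $(\lambda,x_n)$ with $z<0$. Every vertex $u'$ maximizing $\omega(\lambda)^T\pi$ satisfies

$$0\le\omega(\lambda)^T(u'-u)\le Mz\,\sigma^T(u-u').\tag{3}$$

As $z<0$, this gives $\sigma^Tu'\ge\sigma^Tu\ge\kappa$. Hence $\lambda$ is good. □

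On these instances a most violated optimality cut is found by one LP over $P$. The hardness proved below is thus caused by the facet requirement, the reverse of the situation in the Example. Moreover, our yes-instances will have a good $\lambda$ in $(0,1)^{n-1}$. The proofs therefore remain valid if $X$ is replaced by any polyhedron between $X\cap[0,1]^n$ and $X$.

**Theorem 2** *FOC is NP-complete for $n=2$, even if $Q$ is a node-arc incidence matrix with one row deleted, $d$ is a 0/1 vector, $D$ has exactly one extreme ray, and $x^*=\mathbf 1$. For general $Q$ it is NP-complete for $n=2$, even if $X$ is a half-plane and all data belong to $\{0,\pm1,\pm2\}$.*

*Proof* We reduce from the problem of deciding whether a graph $G=(\{1,\dots,h\},E)$ has a stable set of size $\kappa$. Put $\tau=2^h\lambda$ and $K=h2^{h+4}$. For $a,b\in\{0,1\}^h$ define

$$g_i=a_i\Big(\tau-2^{h-i}-\sum_{j<i}2^{h-j}(1-b_j)\Big)+b_i\Big(2^{h-i}+\sum_{j<i}2^{h-j}a_j-\tau\Big),$$

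$$W(a,b;\tau)=\sum_{i=1}^hK^{h+1-i}g_i+\sum_{ij\in E}a_ia_j .$$

We claim that, for $e\in\{0,1\}^h$ and $\tau=\frac12+\sum_ie_i2^{h-i}$, the unique maximizer of $W$ is $(a,b)=(e,\mathbf 1-e)$.

Take any other pair, and let $i$ be the first index with $(a_i,b_i)\neq(e_i,1-e_i)$. The terms $g_1,\dots,g_{i-1}$ agree for the two pairs. For both pairs we have $g_i=(a_i-b_i)\rho$, where

$$\rho=\tau-2^{h-i}-\sum_{j<i}2^{h-j}e_j .$$

Now $\rho\ge\frac12$ if $e_i=1$, and $\rho\le-\frac12$ if $e_i=0$. So the other pair loses at least $K^{h+1-i}/2$ in term $i$. Since $|g_j|\le2^{h+1}$ for all $j$, it gains at most $K^{h-i}(h2^{h+2}+h^2)$ in the remaining terms. This is less than the loss, which proves the claim.

Every product of two variables in $W$ has a positive coefficient, independent of $\tau$. We can therefore linearize $W$ as a selection problem [14]. Introduce a coordinate $\pi_v$ for each variable $v$ among the $a_i$ and $b_i$, and a coordinate $\pi_{vw}$ for each product that occurs. Let

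$$P=\{\pi\ge0:\ \pi_v\le1,\ \ \pi_{vw}-\pi_v\le0,\ \ \pi_{vw}-\pi_w\le0\}.$$

Each constraint has one coefficient $+1$ and at most one coefficient $-1$. Hence $Q$ and $d$ have the stated form, and $P$ has 0/1 vertices. Let $\omega(\lambda)$ be the coefficient vector of $W$. For every $\lambda$, each maximizing vertex satisfies $\pi_{vw}=\pi_v\pi_w$.

Take as score $\sum_i\pi_{a_i}-\sum_{ij\in E}\pi_{a_ia_j}$. At a maximizing vertex, this is the size of $\{i:a_i=1\}$ minus the number of edges inside that set. Deleting one endpoint of each such edge leaves a stable set at least as large as the score. So a good $\lambda$ yields a stable set of size $\kappa$. Conversely, the claim applied to the incidence vector of such a set yields a good $\lambda\in(0,1)$. Lemma 1 now gives the first statement.

For the second, note that only $r$, $T$ and $\eta^*$ contain large numbers, and that these are integers. Put $x_0=1$, and add free slave variables with $y_{i,0}=x_i$ and $y_{i,k+1}=2y_{i,k}$ for $i=0,1,2$. Use them to write $r-Tx$ in binary and to subtract $\eta^*$ from the slave objective. Then split the free variables and the equations in the usual way. The new value function is $\varphi-\eta^*$, the new threshold is 0, and all data are small. □

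The same instances give the three-dimensional version of the result of [1].

**Corollary 1** *Given an extended formulation of a polytope $R\subset\mathbb R^3$ and one vertex of $R$, it is NP-hard to maximize a linear function over the other vertices.*

*Proof* In the selection instance above, write $\omega(\lambda)=\omega^0+\lambda\omega^1$. Let $P'$ be the image of $P$ under $\pi\mapsto(\pi^T\omega^0,\pi^T\omega^1,\pi^T\sigma)$. Let $H$ exceed the absolute value of every coordinate on $P'$, and put

$$R_\infty=\operatorname{conv}\big(P'\cup\{(-3H,\pm H,0)\}\big)+\mathbb R_+(0,0,1).$$

For a nonzero objective $(\mu_0,\mu_1,0)$ with $\mu_0\le0$, one of the two added points is better than all of $P'$. For $(1,\lambda,0)$ with $0<\lambda<1$, both are worse than all of $P'$.

Suppose that a vertex of $R_\infty$ has third coordinate at least $\kappa$. It maximizes some objective $(\mu_0,\mu_1,z)$ with $z<0$ and $(\mu_0,\mu_1)\ne0$. As in (3), every maximizer of $(\mu_0,\mu_1,0)$ has third coordinate at least $\kappa\ge1$. Hence $\mu_0>0$ and $\mu_1/\mu_0$ is good. Conversely, if $\lambda\in(0,1)$ is good, maximizing $(1,\lambda,-\varepsilon)$ for small $\varepsilon>0$ gives such a vertex.

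Finally, let $R$ be the closure of the image of $R_\infty$ under the projective map $p\mapsto p/(H+p_3)$. Its vertices are $(0,0,1)$ and the images of the vertices of $R_\infty$, and the map preserves the order of the third coordinates. Being a section of the homogenization cone of $R_\infty$, the polytope $R$ has an extended formulation of polynomial size. It remains to exclude $(0,0,1)$ and maximize the third coordinate. □

In the plane this problem is polynomial. If the excluded vertex is optimal, one only has to compute its two neighbours by linear programming.

## 5 Path slaves

For fixed $n$, a path slave has too few facet cuts for the reduction of Theorem 2. The bound below uses the doubling argument familiar from parametric shortest paths [2,9,10,13]. We claim no novelty for this count; as far as we recall, Chillara, Gajjar and Raja have announced the same exponent for acyclic digraphs. We give the proof because we need an algorithm and must allow cycles.

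**Theorem 3** *All facet cuts of a path slave with $m\ge2$ arcs can be listed in time $m^{O(n\log m)}L^{O(1)}$.*

*Proof* Let $F_k(i,j;x)$ be the largest weight of a walk from $i$ to $j$ with at most $2^k$ arcs, or $-\infty$ if there is none. We maintain disjoint open polyhedra, called cells, whose closures cover $\mathbb R^n$. For each cell and each pair $(i,j)$ with finite value, we store a walk attaining $F_k(i,j;\cdot)$ on the whole cell.

On one cell, the candidates in

$$F_{k+1}(i,j;x)=\max_l\,[F_k(i,l;x)+F_k(l,j;x)]$$

are affine in $x$. Comparing them for all pairs $(i,j)$ gives $O(m^4)$ hyperplanes. These split the cell into $m^{O(n)}$ new cells, which we list by inserting the hyperplanes one at a time and solving LPs. The cells for $k=0$ are obtained in the same way, with single arcs and empty walks as candidates.

For $k=\lceil\log_2m\rceil$ there are $m^{O(n\log m)}$ cells, each with a description of polynomial size, and $\varphi=F_k(s,s';\cdot)$ on $X$. An open cell that meets $X$ meets its interior. The facet cuts are therefore the weight functions of the stored $s$–$s'$ walks of the cells meeting $X$, a condition tested by one LP. Any cycle in such a walk has weight zero on an open set, hence identically, and can be deleted to obtain a simple path. □

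For the lower bound we need a digraph of size $2^{O(h)}$ in which one parameter selects $h^2$ arbitrary bits, each readable from an arc of the optimal path. The following is a closed-form variant of the recursive constructions of Carstensen [5] and Mulmuley and Shah [13].

Let $B=2^h$. A *word* is a sequence $j=(j_1,\dots,j_{B-1})$ of letters from $\{0,\dots,B-1\}$. Position $v$ has *level* $k(v)=k$ if $v$ is an odd multiple of $2^{k-1}$, so the levels are $1,\dots,h$.

**Lemma 2** *In time $2^{O(h)}$ one can construct a layered digraph with at most $2^{4h}$ arcs, each labelled by a letter and weighted by an affine function of a scalar $\lambda$, such that:*

*(a) reading the labels is a bijection between source–sink paths and words;*

*(b) for all but finitely many $\lambda$, the path of maximum weight is unique;*

*(c) for every $e\in\{0,\dots,B-1\}^h$ there is $\lambda\in(0,1)$ for which the unique path of maximum weight spells the word $j_v=e_{k(v)}$.*

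*Proof* Write $S_v=j_1+\dots+j_v$. The nodes are the pairs $(v,S)$, and letter $j_v$ labels the arc from $(v-1,S_{v-1})$ to $(v,S_v)$. The source is $(0,0)$, and the last layer is merged into the sink. There are fewer than $B$ positions, at most $B^2$ values of $S$, and $B$ letters. This gives (a) and the size bound.

Put $\tau=B^h\lambda$ and $K=16B^{h+3}$. If $v$ has level $k$ and $i<k$, then $v_i^\pm=v\pm2^{i-1}$ are positions of level $i$. Every position strictly between them, other than $v$, has level below $i$. For $v$ of level $k$, define

$$g_v=\tau j_v-B^{h-k}\frac{j_v(j_v+1)}2-\sum_{i<k}B^{h-i}\big(j_{v_i^+}S_{v_i^+}-j_{v_i^-}S_{v_i^-}\big),\tag{4}$$

and let

$$W(j;\tau)=\sum_vK^{h+1-k(v)}g_v+\sum_vB^{-v}j_v .$$

After expansion, each term of $W$ is affine in $\tau$ and depends on the word only through $(j_w,S_w)$ for a single position $w$. Collecting the terms of each position gives arc weights for which the path spelling $j$ has weight $W(j;\tau)$.

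The fractional part of $W(j;0)$ is $\sum_vB^{-v}j_v$, and it determines $j$. Different words thus have different affine weight functions, which proves (b).

For (c), take $\tau=\frac12+\sum_ie_iB^{h-i}$, and let $j^*$ be the required word. Consider a position $v$ of level $k$, and a word that agrees with $j^*$ at all levels below $k$. The bracket with index $i$ in (4) then equals $e_i(S_{v_i^+}-S_{v_i^-})$. This difference of prefix sums is $j_v$ plus letters of level at most $i$, which are fixed by $e$. Hence

$$g_v=\rho_kj_v-B^{h-k}\frac{j_v(j_v+1)}2+C_v,\qquad \rho_k=\tau-\sum_{i<k}e_iB^{h-i},\tag{5}$$

where $C_v$ depends only on $v$ and $e$. In particular, $g_v$ depends on no other letter of level $k$ or higher.

Raising $j_v$ from $a-1$ to $a$ changes (5) by $\rho_k-aB^{h-k}$. Since

$$e_kB^{h-k}+\tfrac12\le\rho_k\le(e_k+1)B^{h-k}-\tfrac12,$$

the letter $e_k$ beats every other letter in (5) by at least $\frac12$.

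Now let $j\ne j^*$, and let $k$ be the lowest level at which the two words differ. By (5), their terms $g_v$ of level below $k$ coincide, and $j$ loses at least $K^{h+1-k}/2$ at level $k$. For every word we have $0\le j_wS_w\le B^3$, and so $|g_v|\le3B^{h+2}$. The higher levels and the last sum in $W$ therefore give $j$ a gain of at most $K^{h-k}(6B^{h+3}+1)$. This is less than the loss, so $j^*$ is the unique maximizer. □

Recall that ETH [11] asserts that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$. A node of a small digraph cannot record a whole truth assignment. However, copies of the digraph of Lemma 2 that share a generic parameter all select the same word. An optimal path can thus read one assignment many times.

**Theorem 4** *Assume ETH. There is an absolute constant $c>0$ such that, for every fixed $n\ge2$, FOC for path slaves cannot be decided*

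*(a) in time $m^{cn\log_2m}L^{O(1)}$;*

*(b) in time $O(L^{cn})$, when all data are integer and encoded in unary.*

*Both statements hold even if the digraph has exactly one cycle and $x^*=\mathbf 1$.*

*Proof* (a) Take a 3-SAT formula with $\nu$ variables and $\kappa\le8\nu^3$ clauses. Let $h=\lceil\sqrt{\nu/(n-1)}\rceil$. Index the variables by distinct triples $(i,k,l)$ with $1\le i\le n-1$ and $1\le k,l\le h$.

For each occurrence of a variable $(i,k,l)$ in a clause, take a copy of the digraph of Lemma 2 with parameter $\lambda_i$. In that copy, read the value of the variable as bit $l$ of the letter in position $2^{k-1}$. Whether the literal is true is then determined by one arc of the path.

Join the copies of each clause in series. Duplicate their nodes to record a flag, initially 0, which becomes 1 on the first arc that makes a literal true. Arcs on which the flag changes have score 1, and all other arcs have score 0. Merge the two final nodes of the clause, and join all clauses in series.

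The resulting digraph is acyclic, and its source–sink paths correspond to arbitrary choices of one word per copy. The weight of a path is the sum of the weights of its words. Its score is the number of clauses in which a true literal is read. Let $P$ be the unit flow polytope of this digraph, and let $\omega(\lambda)$ and $\sigma$ be the arc weights and scores. Then (1) is a path slave, in which $\pi_m$ is the flow on a loop at the sink.

If the formula is satisfiable, Lemma 2(c) gives values $\lambda_i\in(0,1)$ for which the unique optimal path reads a satisfying assignment. This $\lambda$ is good.

Conversely, suppose that a good $\lambda$ exists. The good values form an open set, so by Lemma 2(b) we may assume that each $\lambda_i$ has a unique best word. An optimal path uses that word in every copy with parameter $\lambda_i$. All readings of each variable therefore agree, and the score $\kappa$ shows that they satisfy every clause. By Lemma 1, this instance of FOC is equivalent to the formula.

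For fixed $n$ and large $\nu$ we have

$$m\le48\nu^32^{4h}+1\le2^{5h},\qquad L=2^{O(h)}=2^{o(\nu)}.$$

Since $n\le2(n-1)$, it follows that $n(\log_2m)^2\le25nh^2\le(50+o(1))\nu$. An algorithm as in (a) would decide 3-SAT in time $2^{(50c+o(1))\nu}$, which contradicts ETH for $c<\delta/50$.

(b) Split the variables into $n-1$ groups of size at most $h=\lceil\nu/(n-1)\rceil$, and let $B=2^h$. Replace the digraph of Lemma 2 by $B$ parallel arcs, where arc $j\in\{0,\dots,B-1\}$ has weight $B\lambda j-j(j+1)/2$. The slopes are distinct, and arc $j$ is the unique best one at $\lambda=(j+\frac12)/B$. Read the variables of a group from the bits of $j$.

The reduction in (a) applies unchanged. All data are now integers, and the unary length is $(\nu B)^{O(1)}$, with an absolute exponent. Time $O(L^{cn})$ would thus be $2^{O(c\nu)+o(\nu)}$, which contradicts ETH for small $c$. □

The two lower bounds also hold for the inequality form (7) of [8]. That form has further feasibility cuts, which require every path leaving the source to have nonpositive weight. Subtracting a large constant from $\eta^*$ and from the weights of the arcs leaving the source makes these cuts inactive on $[0,1]^n$. The observation after Lemma 1 then applies.

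## 6 Conclusions

At an infeasible master point, finding a violated optimality cut and finding a violated facet cut are different problems. The first is NP-hard with one master variable, where the second is polynomial. The second is NP-hard with two master variables, on instances where the first is a single LP. Hence, unless P = NP, no polynomial-time choice of a normalization or of a core point can guarantee a violated facet-defining optimality cut whenever one exists.

For path slaves with fixed $n\ge2$, and under ETH, listing all facet cuts is optimal up to the constant in the exponent. These are worst-case results, based on very small facets, and they do not measure the practical performance of any selection rule.

## References

1. Angulo, G., Ahmed, S., Dey, S.S., Kaibel, V.: Forbidden vertices. Mathematics of Operations Research **40**, 350–360 (2015)
2. Barth, F., Funke, S., Proissl, C.: An upper bound on the number of extreme shortest paths in arbitrary dimensions. In: Proceedings of ESA (2022)
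3. Benders, J.F.: Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik **4**, 238–252 (1962)
4. Brandenberg, R., Stursberg, P.: Cut selection for Benders decomposition. arXiv:1906.05583 (2019)
5. Carstensen, P.J.: The complexity of some problems in parametric linear and combinatorial programming. Ph.D. thesis, University of Michigan (1983)
6. Conforti, M., Wolsey, L.A.: "Facet" separation with one linear program. Mathematical Programming **178**, 361–380 (2019)
7. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. ACM Transactions on Algorithms **15**(1) (2019)
8. Fischetti, M., Salvagnin, D., Zanette, A.: Minimal infeasible subsystems and Benders' cuts. Manuscript, revised September 2009
9. Gajjar, K., Radhakrishnan, J.: Parametric shortest paths in planar graphs. In: Proceedings of FOCS (2019)
10. Gusfield, D.: Sensitivity analysis for combinatorial optimization. Ph.D. thesis, University of California, Berkeley (1980)
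11. Impagliazzo, R., Paturi, R.: On the complexity of k-SAT. Journal of Computer and System Sciences **62**, 367–375 (2001)
12. Magnanti, T.L., Wong, R.T.: Accelerating Benders decomposition: algorithmic enhancement and model selection criteria. Operations Research **29**, 464–484 (1981)
13. Mulmuley, K., Shah, P.: A lower bound for the shortest path problem. Journal of Computer and System Sciences **63**, 253–267 (2001)
14. Rhys, J.M.W.: A selection problem of shared fixed costs and network flows. Management Science **17**, 200–207 (1970)
15. Sugishita, N., Carvalho, M.: Complexity of bilevel linear programming with a single upper-level variable. Preprint (2025)
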